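# Multi-Rate Planning and Control with Bézier Curves: A Short Proof of Recursive Feasibility and Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csomay-Shanklin, Taylor, Rosolia, and Ames combined Model Predictive Control (MPC) over Bézier curves with a Control Lyapunov Function (CLF) tracker, for single-input feedback linearizable systems in normal form under bounded disturbances. Their main theorem says that an initially feasible planner remains feasible and that state and input constraints hold at all times. It assumes that two design parameters dominate Lipschitz constants of the dynamics and that the origin meets two terminal conditions. We give a short, self-contained proof for the same controller and the same constants. A change of input makes the tracking error independent of the plan, and a single convex combination then yields both constraints. The proof also shows that the two terminal conditions follow from the other hypotheses. Since the tracker can be discontinuous, we work with Krasovskii solutions, which include all classical ones.

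## I. Introduction

Constrained nonlinear systems are commonly controlled by a slow planner above a fast tracking law. A guarantee for such a hierarchy must turn the finitely many inequalities seen by the planner into statements about the true state and input at every instant. Csomay-Shanklin, Taylor, Rosolia, and Ames obtained such a guarantee for their C-MPC architecture [1, Thm. 2]. Their proof draws on five lemmas, an auxiliary theorem, and a corollary.

Each level of the hierarchy rests on classical ideas. At the low level these are pointwise minimum-norm CLF controllers [2] and input-to-state stability estimates [3]. Controllers defined by optimization may be discontinuous, and [4] studies their closed loops through generalized solutions. At the planning level, tube MPC tightens constraints by an invariant error set and proves recursive feasibility by shifting the previous plan [5]. Convex inner approximations of the input constraint after feedback linearization are used in [6].

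Several works join the two levels. The multi-rate schemes [7], [8] use barrier functions at the low level. The closest successor of [1] is [9], which derives linear constraints on Bézier control points from a given tracking certificate and a Lipschitz tracker, and retains the convexified quadratic bound of [1]. More recently, [10] certifies finite-horizon Bézier plans under a linear tracking law, assuming in the nonlinear case a convex set of states and virtual inputs on which the actuator limits hold. These results concern other controllers, and we know of no shorter proof of the theorem in [1].

In this work we prove that theorem from two short lemmas. The Lyapunov estimate, the convex hull property, the Lipschitz estimates, and the shifted plan are all used in [1]. The simplification comes from two changes:

1. We write the CLF controller in terms of a virtual input. It becomes a fixed function of the tracking error, and neither the plan nor the nonlinearity appears in the error dynamics.
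2. We apply convexity before estimating anything nonlinear. The true state and virtual input then lie in one convex set for a whole sampling interval. On that set the input is bounded by a product of two numbers, and the planner's quadratic constraint bounds this product.

Section II treats the tracker, and Section III treats state and input constraints together. Section IV states the architecture, the theorem, and the redundancy of its terminal conditions. Section V shows by example why generalized solutions are needed. Proofs are in the appendix. They use no result of [1], and import only a textbook existence theorem for differential inclusions.

## II. Low-Level Controller Design

This section recalls the tracker of [1] and removes the plan from its analysis. We write $|\cdot|$ for the Euclidean norm. The system is

$$\dot{\mathbf x}=\mathbf S\mathbf x+\mathbf b\big(f(\mathbf x)+g(\mathbf x)u\big)+\mathbf w(t), \tag{1}$$

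where $\mathbf x\in\mathbb R^n$, $u\in\mathbb R$, $\mathbf S\mathbf x=(x_2,\dots,x_n,0)^\top$, and $\mathbf b=(0,\dots,0,1)^\top$.

**Assumption 1.** The functions $f,g:\mathbb R^n\to\mathbb R$ are continuously differentiable, $f(\mathbf 0)=0$, and $g$ never vanishes. The disturbance $\mathbf w$ is piecewise continuous, with $|\mathbf w(t)|\le\overline w$ for all $t$.

Choose $\mathbf K\in\mathbb R^n$ so that $\mathbf F=\mathbf S-\mathbf b\mathbf K^\top$ is Hurwitz, and let $\mathbf P,\mathbf Q\succ0$ satisfy $\mathbf F^\top\mathbf P+\mathbf P\mathbf F=-\mathbf Q$. Put $\lambda=\lambda_{\min}(\mathbf Q)$, $\Lambda=\lambda_{\max}(\mathbf P)$, $\gamma=4\Lambda^3/\lambda^2$, and

$$\mathcal E=\{\mathbf e:\mathbf e^\top\mathbf P\mathbf e\le\gamma\overline w^2\},\qquad \overline e=\sqrt{\gamma\overline w^2/\lambda_{\min}(\mathbf P)}.$$

Then $\mathcal E=-\mathcal E$, and $|\mathbf e|\le\overline e$ on $\mathcal E$.

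Fix a sampling period $T>0$, and let $\tau\in[0,T]$ denote time within a sampling interval. A polynomial $r(\tau)$ defines the reference $\mathbf r=(r,r',\dots,r^{(n-1)})^\top$. Introduce the variables

$$\mathbf e=\mathbf x-\mathbf r(\tau),\qquad v=f(\mathbf x)+g(\mathbf x)u-r^{(n)}(\tau). \tag{2}$$

Because $\dot{\mathbf r}=\mathbf S\mathbf r+\mathbf b\,r^{(n)}$, the system (1) is equivalent to

$$\dot{\mathbf e}=\mathbf S\mathbf e+\mathbf bv+\mathbf w. \tag{3}$$

The **CLF-QP controller** of [1] selects the input $u$ closest to $u^{\rm ff}=(r^{(n)}(\tau)-f(\mathbf x))/g(\mathbf x)$ subject to

$$2\mathbf e^\top\mathbf P(\mathbf S\mathbf e+\mathbf bv)\le-\lambda|\mathbf e|^2. \tag{4}$$

Since $u-u^{\rm ff}=v/g(\mathbf x)$, this controller is simply $v=\kappa(\mathbf e)$, where $\kappa(\mathbf e)$ is the solution of (4) of least absolute value. For $v=-\mathbf K^\top\mathbf e$, the left side of (4) equals $-\mathbf e^\top\mathbf Q\mathbf e$, so (4) holds. Hence $\kappa$ is well defined and

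$$|\kappa(\mathbf e)|\le|\mathbf K||\mathbf e|. \tag{5}$$

To allow for discontinuities, let $\mathcal K(\mathbf e)$ be the closed interval between the lower and upper limits of $\kappa(\mathbf e')$ as $\mathbf e'\to\mathbf e$, with $\mathbf e'=\mathbf e$ permitted.

**Definition 1** (*Solution*). A closed-loop solution is an absolutely continuous $\mathbf x$ whose error satisfies (3) almost everywhere with $v\in\mathcal K(\mathbf e)$.

This is Krasovskii's notion [11]. It includes every classical solution, since $\kappa(\mathbf e)\in\mathcal K(\mathbf e)$. In [1] the closed loop is defined for locally Lipschitz controllers. In that case $\mathcal K=\{\kappa\}$, and Definition 1 gives exactly the unique classical solution.

**Lemma 1.** *Under Assumption 1, every $v\in\mathcal K(\mathbf e)$ satisfies $|v|\le|\mathbf K||\mathbf e|$. From any $\mathbf e(0)\in\mathcal E$ a solution exists, every solution extends to $[0,T]$, and every solution satisfies $\mathbf e(\tau)\in\mathcal E$ throughout.*

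## III. Bézier Curves, State & Input Constraints

This section shows that the control point constraints of [1] keep both the state and the input admissible.

**Assumption 2.** The state constraint set $\mathcal X$ is a compact convex polytope with $\mathbf 0$ in its interior. The input constraint set is $\mathcal U=[-u_{\max},u_{\max}]$, with $u_{\max}>0$.

Let $\underline\alpha$ and $\underline\beta$ be the Lipschitz constants of $f$ and $1/g$ on $\mathcal X$. They are finite by Assumptions 1 and 2, and they are the thresholds chosen in the proof of [1, Thm. 1].

Set $p=2n-1$. The Bernstein polynomials $z_j(\tau)=\binom pj(\tau/T)^j(1-\tau/T)^{p-j}$, $0\le j\le p$, are nonnegative on $[0,T]$, sum to one, and form a basis of the polynomials of degree at most $p$ [12]. If $\deg r\le p$, there are therefore unique *control points* $(\boldsymbol\zeta_j,\eta_j)\in\mathbb R^n\times\mathbb R$ with

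$$\big(\mathbf r(\tau),r^{(n)}(\tau)\big)=\sum_{j=0}^p z_j(\tau)\,(\boldsymbol\zeta_j,\eta_j). \tag{6}$$

In [1], $\eta_j$ is written $\xi_{n,j}$.

Given parameters $\alpha,\beta\ge0$ and a point $\overline{\mathbf x}\in\mathcal X$, write $a=1/|g(\overline{\mathbf x})|$ and define, as in [1],

$$\widetilde{\mathbf M}=\begin{bmatrix}2\alpha\beta&\beta\\ \beta&0\end{bmatrix},\qquad 
\mathbf N(\overline{\mathbf x})=\begin{bmatrix}2\alpha\beta\overline e+\alpha a+\beta|\mathbf K|\overline e\\ a+\beta\overline e\end{bmatrix},$$

$$\Gamma(\overline{\mathbf x})=\overline e\,(a+\beta\overline e)(\alpha+|\mathbf K|).$$

Let $\mathbf M$ be the projection of $\widetilde{\mathbf M}$ onto the positive semidefinite cone. The projection replaces negative eigenvalues by zero, so $\mathbf M\succeq\widetilde{\mathbf M}$.

**Definition 2** (*Certified Curve*). A polynomial $r$ of degree at most $p$ is *certified* at $\overline{\mathbf x}\in\mathcal X$ by $\mathbf s=(s_1,s_2)^\top$ if, for $j=0,\dots,p$,

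$$\boldsymbol\zeta_j\in\mathcal X\ominus\mathcal E, \tag{7a}$$

$$|\boldsymbol\zeta_j-\overline{\mathbf x}|\le s_1,\qquad|\eta_j-f(\overline{\mathbf x})|\le s_2, \tag{7b}$$

$$\tfrac12\mathbf s^\top\mathbf M\mathbf s+\mathbf N(\overline{\mathbf x})^\top\mathbf s+\Gamma(\overline{\mathbf x})\le u_{\max}. \tag{7c}$$

Here $\mathcal X\ominus\mathcal E=\{\boldsymbol\zeta:\boldsymbol\zeta+\mathcal E\subseteq\mathcal X\}$. These are the constraints (43e)–(43g) of [1].

**Lemma 2.** *Let Assumptions 1 and 2 hold, let $\alpha\ge\underline\alpha$ and $\beta\ge\underline\beta$, and let $r$ be certified. If $\tau\in[0,T]$, $\mathbf e\in\mathcal E$, and $|v|\le|\mathbf K|\overline e$, then the pair $(\mathbf x,u)$ determined by (2) lies in $\mathcal X\times\mathcal U$.*

*Remark 1.* Lemma 2 does the work of Lemmas 3, 5, and 6, Theorem 1, and Corollary 1 of [1]. There, the feedback linearizing input is first bounded by a quadratic in two time-varying distances. That quadratic is compared across values of $\alpha,\beta$ and made convex. An eigenvector computation shows that it is still monotone, so that the distances may be replaced by $\mathbf s$. Finally the bound is transferred to the CLF-QP. Here $\mathbf s$ enters first and (5) applies directly to the CLF-QP, so these steps do not arise.

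## IV. Multi-Rate Control Architecture

We now restate the architecture of [1], grouping its constraints by stage.

### A. Model Predictive Control

A *base point* is a pair $(\overline{\mathbf x},\overline u)\in\mathcal X\times\mathbb R$. Linearizing the undisturbed system (1) there, and discretizing exactly with period $T$, gives a model

$$\mathbf x^+=\mathbf A\mathbf x+\mathbf Bu+\mathbf C. \tag{8}$$

We need only that $\mathbf C=\mathbf 0$ at the base point $(\mathbf 0,0)$, which holds because $f(\mathbf 0)=0$.

For any $\mathbf x,\mathbf x^+\in\mathbb R^n$, Hermite interpolation gives a unique $r$ of degree at most $p$ with $\mathbf r(0)=\mathbf x$ and $\mathbf r(T)=\mathbf x^+$. Call $(\mathbf x,u,\mathbf x^+,\mathbf s)$ a *stage* at $(\overline{\mathbf x},\overline u)$ if (8) holds and this $r$ is certified at $\overline{\mathbf x}$ by $\mathbf s$. This notion depends on neither the time nor the position in the horizon.

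Given the state $\mathbf x(t)$ and a list of $N\ge1$ base points, the Finite Time Optimal Control Problem (FTOCP) of [1] is

$$\begin{aligned}
\min\quad&\sum_{k=0}^{N-1}h(\mathbf x_k,u_k)+J(\mathbf x_N)\\
\text{s.t.}\quad&(\mathbf x_k,u_k,\mathbf x_{k+1},\mathbf s_k)\text{ is a stage at }(\overline{\mathbf x}_k,\overline u_k),\quad 0\le k<N,\\
&\mathbf x_0\in\mathbf x(t)+\mathcal E,\qquad\mathbf x_N=\mathbf 0,
\end{aligned}$$

with convex nonnegative costs $h$ and $J$. We call a feasible point a *plan*. As in [1], the solver returns a plan whenever one exists. Its optimality is not used in the proof.

### B. The Multi-Rate Architecture

**Algorithm 1** (C-MPC [1]). A list of base points is supplied at $t=0$. At each time $t=iT$, $i=0,1,\dots$:

1. Solve the FTOCP with the current list.
2. If it is infeasible, take the list that produced the previous plan, delete its first entry, append $(\mathbf 0,0)$, and solve again.
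3. From the resulting plan, form the list $(\mathbf x_1,u_1),\dots,(\mathbf x_{N-1},u_{N-1}),(\mathbf x_N,0)$ for the next sampling time.
4. On $[iT,(i+1)T)$, apply the CLF-QP for the curve of the first stage, with $\tau=t-iT$.

In Step 2 each base point moves together with its linearization, so it is used in both (7) and (8). The proof in [1] reads the algorithm in the same way.

**Theorem 1** ([1, Thm. 2]). *Let Assumptions 1 and 2 hold, with $\alpha\ge\underline\alpha$ and $\beta\ge\underline\beta$. Suppose that*

$$\mathbf 0\in\mathcal X\ominus\mathcal E,\qquad\Gamma(\mathbf 0)\le u_{\max}, \tag{9}$$

*and that the FTOCP is feasible at $t=0$ from $\mathbf x(0)\in\mathcal X$. Then the closed loop under C-MPC has a solution in the sense of Definition 1, and every solution extends to $[0,\infty)$. Along every solution, C-MPC obtains a plan at each sampling time, and for all $t\ge0$ the state lies in $\mathcal X$ and the output of C-MPC lies in $\mathcal U$.*

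The product bound behind Lemma 2 also shows that the terminal conditions need not be checked.

**Corollary 1.** *Both conditions in (9) follow from the other hypotheses of Theorem 1.*

## V. Example

The following system shows that the hypotheses of Theorem 1 do not guarantee a classical solution. It is not used in the proofs. Take $n=2$, $f=0$, $g=1$, and

$$\mathbf K=\begin{bmatrix}1\\1\end{bmatrix},\qquad\mathbf Q=2\mathbf I,\qquad\mathbf P=\begin{bmatrix}3&1\\1&2\end{bmatrix},\qquad\mathbf w\equiv\begin{bmatrix}0\\1\end{bmatrix},\qquad\mathbf x(0)=\begin{bmatrix}2\\-1\end{bmatrix}.$$

Let $\overline w=1$, $\alpha=\beta=0$, $\mathcal X\supseteq\mathcal E$, and $u_{\max}\ge|\mathbf K|\overline e$. Use zero base points, $h=|\mathbf x|^2+u^2$, and $J=0$. Since $\mathbf x(0)^\top\mathbf P\mathbf x(0)=10<27\le\gamma$, the zero plan is feasible, and all hypotheses hold. Every optimal plan has zero reference, so $\mathbf e=\mathbf x$.

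With $\sigma=e_1+2e_2$, condition (4) reads $\sigma\,(v+e_1+e_2)\le0$. Near $\mathbf e(0)$ we thus have $\kappa=-(e_1+e_2)$ where $\sigma>0$, and $\kappa=0$ where $\sigma\le0$. The rate $\dot\sigma=e_2+2\kappa+2$ is close to $-1$ in the first region and close to $+1$ in the second.

An absolutely continuous solution with $v=\kappa(\mathbf e)$ would have $\sigma(0)=0$ and $\sigma\dot\sigma\le0$ for almost all small times. This forces $\sigma\equiv0$ initially, which contradicts $\dot\sigma>0$ on $\{\sigma=0\}$. Theorem 1 still applies, and it covers the resulting sliding motion.

## VI. Conclusion

The guarantee for C-MPC follows from one Lyapunov estimate, one convex combination, and a shift of the plan. The argument needs no continuity of the tracker and makes the terminal conditions redundant. We have treated the single-input setting of [1]. With several inputs the minimum-norm virtual input generally depends on the state as well as the error, so Section II would need to be modified.

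## VII. Appendix

### A. Proof of Lemma 1

We use the existence and continuation theorems of [13, §7] in the following standard form. They are applied on each interval of continuity of $\mathbf w$, and linear growth excludes blow-up.

**Fact 1.** Let $G$ be a set-valued map on $\mathbb R^n$ with closed graph and nonempty convex values. Suppose that for some $c$ we have $|\mathbf y|\le c|\mathbf e|$ whenever $\mathbf y\in G(\mathbf e)$, and let $\mathbf w$ be piecewise continuous. Then $\dot{\mathbf e}\in G(\mathbf e)+\mathbf w$ has an absolutely continuous solution from every initial value, and every solution extends to $[0,T]$.

*Proof of the lemma.* The pairs $(\mathbf e,v)$ satisfying both (4) and $|v|\le|\mathbf K||\mathbf e|$ form a closed set. This set is convex in $v$ and contains the graph of $\kappa$, so both inequalities hold for all $v\in\mathcal K(\mathbf e)$. The lower and upper endpoints of $\mathcal K$ are lower and upper semicontinuous respectively, so its graph is closed. Thus Fact 1 applies to $G(\mathbf e)=\mathbf S\mathbf e+\mathbf b\mathcal K(\mathbf e)$.

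Along any solution, (3) and (4) show that $V=\mathbf e^\top\mathbf P\mathbf e$ satisfies

$$\dot V\le|\mathbf e|\,\big(2\Lambda\overline w-\lambda|\mathbf e|\big)$$

almost everywhere. If $V>\gamma\overline w^2$, then $|\mathbf e|\ge\sqrt{V/\Lambda}>2\Lambda\overline w/\lambda$, and the right side is negative. So $V$ decreases on every interval on which it exceeds $\gamma\overline w^2$. As $V(0)\le\gamma\overline w^2$, it never exceeds this level. ∎

### B. Proof of Lemma 2

Let $r$ be certified at $\overline{\mathbf x}$ by $\mathbf s$, and put $\rho=s_1+\overline e$ and $\delta=s_2+|\mathbf K|\overline e$. By (7a) and (7b), the convex set

$$\mathcal W=\big\{(\mathbf x,y)\in\mathcal X\times\mathbb R:\ |\mathbf x-\overline{\mathbf x}|\le\rho,\ \ |y-f(\overline{\mathbf x})|\le\delta\big\}$$

contains every $(\boldsymbol\zeta_j+\mathbf e,\ \eta_j+v)$. By (6) it contains their convex combination $(\mathbf x,y)=(\mathbf r(\tau)+\mathbf e,\ r^{(n)}(\tau)+v)$. In particular, $\mathbf x\in\mathcal X$.

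On $\mathcal X$, the function $f$ is $\alpha$-Lipschitz and $1/g$ is $\beta$-Lipschitz. Hence (2) gives

$$|u|=\frac{|y-f(\mathbf x)|}{|g(\mathbf x)|}\le(a+\beta\rho)(\delta+\alpha\rho).$$

Multiplying out, and then using $\widetilde{\mathbf M}\preceq\mathbf M$ and (7c),

$$\begin{aligned}
(a+\beta\rho)(\delta+\alpha\rho)&=\big[(a+\beta\overline e)+\beta s_1\big]\big[(\alpha+|\mathbf K|)\overline e+\alpha s_1+s_2\big]\\
&=\Gamma(\overline{\mathbf x})+\mathbf N(\overline{\mathbf x})^\top\mathbf s+\tfrac12\mathbf s^\top\widetilde{\mathbf M}\mathbf s\ \le\ u_{\max}.
\end{aligned}\tag{10}$$

Thus $u\in\mathcal U$. ∎

### C. Proof of Theorem 1

Suppose C-MPC has obtained a plan at time $iT$, as it has for $i=0$. The initial error $\mathbf x(iT)-\mathbf x_0$ lies in $-\mathcal E=\mathcal E$. By Lemma 1, solutions exist and extend over $[iT,(i+1)T]$. Along each of them $\mathbf e\in\mathcal E$, and $|v|\le|\mathbf K|\overline e$ for every $v\in\mathcal K(\mathbf e)$, including $v=\kappa(\mathbf e)$. Lemma 2 gives the state and input constraints on this interval.

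Now consider time $(i+1)T$. The list from Step 3 consists of base points, because $\mathbf x_1,\dots,\mathbf x_N\in\mathcal X$ by Lemma 2 with $\tau=T$, $\mathbf e=\mathbf 0$, and $v=0$. So the problem in Step 1 is defined, and it remains to show that the problem in Step 2 is feasible.

By (9), $f(\mathbf 0)=0$, and $\mathbf C=\mathbf 0$, the zero tuple is a stage at $(\mathbf 0,0)$. Delete the first stage of the old plan and append this one, which is possible because $\mathbf x_N=\mathbf 0$. We obtain $N$ consecutive stages from $\mathbf x_1$ to $\mathbf 0$, at the base points of Step 2. They form a plan, since $\mathbf x_1-\mathbf x((i+1)T)=-\mathbf e(T)\in\mathcal E$. Induction on $i$ completes the proof. ∎

### D. Proof of Corollary 1

Let the curve of the last stage of the initial plan be certified at $\overline{\mathbf x}$ by $\mathbf s$. Evaluating (6) at $\tau=T$ gives $\boldsymbol\zeta_p=\mathbf x_N=\mathbf 0$. Then (7a) gives $\mathbf 0\in\mathcal X\ominus\mathcal E$, and (7b) gives $|\overline{\mathbf x}|\le s_1$ and $s_2\ge0$. It follows that $1/|g(\mathbf 0)|\le a+\beta s_1$. Comparing factors and using (10),

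$$\Gamma(\mathbf 0)=\Big(\frac1{|g(\mathbf 0)|}+\beta\overline e\Big)\big(|\mathbf K|\overline e+\alpha\overline e\big)\le(a+\beta\rho)(\delta+\alpha\rho)\le u_{\max}.$$

This proves both conditions in (9). ∎
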